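\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\TT}{\mathbb T}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\title{Rank of the enlarged probability space of a FIFO queue with impatient customers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The workload of a single-server FIFO queue with impatient customers may have no stationary version unless the probability space is enlarged. We ask which enlargements can be needed. We define a relative rank for extensions of an aperiodic ergodic space, and prove that the extension generated by a stationary workload has rank at most $2\Delta$, where $\Delta$ is the gap between Moyal's two bounds on the loss probability. This is sharp up to a constant factor. Conversely, every ergodic extension of rank zero is generated by the unique weak stationary workload of a queue with unit interarrival and patience times, whose stationary ergodic service times lie in $[1,4]$ and differ from $1$ with arbitrarily small probability. Hence the ergodic extensions that occur with arbitrarily small $\Delta$ are exactly those of rank zero. They include all ergodic finite and compact group extensions, and the product with a generic transformation.
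\end{abstract}
\emph{keywords}: Queues with impatience; Weak solutions; Extensions of ergodic systems; Rank; Interval translation maps.

\section{Introduction}

We consider one server attending customers in order of arrival (FIFO). A customer is lost unless his service starts within his patience time. If $\xi_n$, $\sigma_n$ and $D_n$ are the interarrival, service and patience times, the workloads seen by successive customers satisfy
\begin{equation}\label{eq:rec}
W_{n+1}=\left[W_n+\sigma_n\ind_{\{W_n\le D_n\}}-\xi_n\right]^+ .
\end{equation}
Independent inputs are treated in \cite{BBH}. For stationary ergodic inputs, Moyal \cite{M08} compares (\ref{eq:rec}) with two monotone recursions, whose stationary solutions we write $Y^-\le Y^+$. When $\PP[Y^+=0]>0$, he obtains a unique stationary workload on the Palm space $\Omega$, with a loss probability between $\PP[Y^->D]$ and $\PP[Y^+>D]$ (\cite{M08}, Theorem 5.1 and eq.~(13)). Without that condition he turns to \emph{weak} solutions, which live on $\Omega\times\R$ (\cite{M08}, Theorem 5.2), following Anantharam and Konstantopoulos \cite{AK}.

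That approach does not say how much must be added to $\Omega$. The explicit constructions known to us add finitely many points above each sample: see Neveu \cite{Nev} and Flipo \cite{Fli} for the loss system, and Moyal \cite{M15,M17} for impatient customers with lattice-valued input. A circle may also be needed, since for constants $\xi<\sigma$ and $D\ge\xi$ the recursion reduces to a rotation. One might hope that nothing much larger occurs. One might also hope that $\Omega$ suffices when the weak solution is unique and the two bounds on the loss probability nearly agree.

Both hopes fail, and we determine how badly. Let $\Delta$ be the difference between the two bounds. Assuming $\Omega$ aperiodic, we attach to each extension $X$ of $\Omega$ a number $r(X|\Omega)\in[0,\infty]$, its relative rank, and prove the following. (i) The extension generated by any weak solution has rank at most $2\Delta$ (Theorem \ref{thm:nec}), and this is sharp up to a constant factor (Proposition \ref{prop:sharp}). (ii) Every ergodic extension of rank zero is generated by the \emph{only} weak solution of a queue with $\xi=D=1$, $1\le\sigma\le4$, and $\PP[\sigma\ne1]$ as small as we wish (Theorem \ref{thm:suf}). Together, these characterize the ergodic extensions that occur with arbitrarily small $\Delta$ (Theorem \ref{thm:char}).

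Thus a rare perturbation of the simplest deterministic queue can force us to add to $\Omega$ any ergodic compact group extension, or an independent weakly mixing system. On the other hand, no queue generates the product of $\Omega$ with a skew shift of the two-torus. The service times in (ii) are stationary and ergodic, but not independent. We do not use the existence statement of \cite{M08}: (i) concerns whichever weak solutions exist, and those in (ii) are built directly.

Our rank is a relative version of that of Ornstein, Rudolph and Weiss \cite{ORW}; see \cite{Fer}. A related invariant of extensions is Lott's relative slow entropy \cite{Lott}. Away from $0$, (\ref{eq:rec}) is a random interval translation map \cite{BK}. Statement (i) is in the spirit of two deterministic facts: interval exchanges have finite rank \cite{Fer}, and piecewise isometries have zero entropy \cite{Buz}. The nearest analogue of (ii) that we know is the representation of aperiodic transformations as exchanges of \emph{infinitely} many intervals \cite{AOW}; a queue has only one discontinuity per step. We borrow three classical ideas: cutting and stacking, the storage of a machine's memory in the digits of a real number \cite{Moo}, and the removal of atypical blocks that gives uniqueness in theorems of Jewett--Krieger type \cite{Wei}.

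Section \ref{sec:prelim} defines the rank and section \ref{sec:model} describes the queue. Statement (i) is proved in section \ref{sec:nec} and statement (ii) in section \ref{sec:suf}. Section \ref{sec:app} contains the characterization and the examples.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(\Omega,\mathcal F,\PP)$ is a standard probability space without atoms, and $\theta$ is an invertible ergodic transformation preserving $\PP$. Null sets are ignored. For a r.v.\ $\alpha$ we write $\alpha_n=\alpha\circ\theta^n$. Time intervals $[s,t)$ are sets of integers. We use Rokhlin's lemma, and the following consequence of Alpern's version of it \cite{Alp}, applied to an induced map: for any $N$, a set of positive probability with bounded return time contains another such set whose return time is at least $N$. The latter set has probability at most $1/N$.

An \emph{extension} is a standard probability space $(X,\mu)$ with an invertible measure-preserving map $T$ and a measure-preserving map $\pi:X\to\Omega$ such that $\pi T=\theta\pi$. Random variables on $\Omega$ are also regarded as defined on $X$, and $\mu_\omega$ is the conditional law given $\pi=\omega$. Isomorphisms and factor maps between extensions are required to commute with the projections.

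A \emph{tower} $(B,h)$ has base $B\subset X$ and \emph{levels} $B,TB,\dots,T^{h-1}B$. A \emph{castle} is a finite family of towers all of whose levels are disjoint. The \emph{shadow} of $B$ is $\hat B=\{\omega:\mu_\omega(B)>0\}$, and the \emph{cost} of a castle is the sum of $\PP[\hat B]$ over its towers. The castle \emph{$\eps$-codes} a finite-valued r.v.\ $f$ if a symbol can be assigned to each level so that, outside a set of measure $\eps$, every $x$ lies in a level whose symbol is $f(x)$. The \emph{relative rank} is
\[
r(X|\Omega)=\sup_{f,\ \eps>0}\ \inf\left\{\text{cost of a castle that $\eps$-codes }f\right\}.
\]
It is an isomorphism invariant. If $\Omega$ were a single point, the cost would be the number of towers, and $r$ the usual rank. Here it measures how many new orbit segments per unit time an observer who knows $\omega$ must list in order to describe most points above $\omega$.

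\begin{lemma}\label{lem:low}
Let $f$ be finite-valued and $\rho,C>0$. Suppose that for a.e.\ $\omega$, all $h\ge1$ and all words $w_0\dots w_{h-1}$,
\begin{equation}\label{eq:ball}
\mu_\omega\left\{x:\ f(T^jx)\ne w_j\text{ for at most $\rho h$ indices }j\in[0,h)\right\}\le C/h .
\end{equation}
Then $r(X|\Omega)\ge1/C$.
\end{lemma}

\begin{proof}
Take a castle that $\eps$-codes $f$. For $x$ in the base of a tower $(B,h)$, call the column $x,\dots,T^{h-1}x$ good if at most $\rho h$ of its points are wrongly coded. The bad columns have total measure at most $\eps/\rho$. By (\ref{eq:ball}), the good columns of $(B,h)$ have measure at most $C\,\PP[\hat B]$. So the cost is at least $(1-\eps-\eps/\rho)/C$.
\end{proof}

\section{The model}\label{sec:model}

A \emph{queue on $\Omega$} is a triple $(\xi,\sigma,D)$ of integrable non-negative r.v.\ with $\xi>0$; the space $\Omega$ plays the role of the Palm space of the arrivals. A \emph{solution on an extension $X$} is a finite r.v.\ $W\ge0$ such that
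\begin{equation}\label{eq:stat}
W\circ T=\varphi(W),\qquad\text{where }\varphi(w)=\left[w+\sigma\ind_{\{w\le D\}}-\xi\right]^+.
\end{equation}
As in \cite{M08}, a \emph{weak solution} is a probability on $\Omega\times\R_+$ with marginal $\PP$ that is invariant under $(\omega,w)\mapsto(\theta\omega,\varphi_\omega(w))$. By passing to the natural extension, the weak solutions are exactly the laws of the pairs $(\pi,W)$, for $W$ a solution on some extension.

A weak solution determines the law of $(\pi,(W\circ T^n)_{n\in\Z})$. This law, with the shift, is an extension that we call the \emph{enlargement} of the weak solution. Thus $X$ is isomorphic to an enlargement when it carries a solution whose trajectory, together with $\pi$, generates its $\sigma$-field. If the weak solution is unique, then (\ref{eq:stat}) can be solved on an extension if and only if that extension has the enlargement as a factor. In that case the enlargement is the smallest space on which the queue can be made stationary.

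Following \cite{M08}, put
\[
Y_{\alpha,\xi}=\Big[\sup_{j\ge1}\Big(\alpha_{-j}-\sum_{i=1}^j\xi_{-i}\Big)\Big]^+,\qquad Y^-=Y_{\sigma\wedge D,\xi},\qquad Y^+=Y_{\sigma+D,\xi}.
\]
The comparison of \cite{M08} holds for any solution on any extension:
\begin{equation}\label{eq:sand}
Y^-\le W\le Y^+ .
\end{equation}
Indeed, $w\vee(\sigma\wedge D)\le w+\sigma\ind_{\{w\le D\}}\le w\vee(\sigma+D)$. Iterating the first inequality from time $-n$, for every $n$, gives $W\ge Y^-$. Iterating the second gives $W\le Y^+\vee(W\circ T^{-n}-\sum_{i=1}^n\xi_{-i})$, and the last term tends to $-\infty$ in probability. The gap between the resulting bounds on the loss probability is
\[
\Delta=\PP[Y^+>D]-\PP[Y^->D]=\PP[U],\qquad\text{where }U=\{Y^-\le D<Y^+\}.
\]

\section{Necessary condition}\label{sec:nec}

Close workloads stay close until a patience time falls between them. All the workloads that are separated at that moment are near this patience time, so two new intervals suffice to keep track of them, whatever their past.

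\begin{theorem}\label{thm:nec}
Let $X$ be the enlargement of a weak solution of a queue on $\Omega$. Then $r(X|\Omega)\le2\Delta$. In particular $r(X|\Omega)\le2$.
\end{theorem}

\begin{proof}
\emph{Reduction.} The $\sigma$-fields generated by $(\pi,W\circ T^{-m})$ increase to that of $X$, and shifting a castle by $T^m$ does not change its cost. By approximation it suffices to code $f=(e\circ\pi,q(W))$, where $e$ is finite-valued and $q$ is a step function on $\R$ with finitely many jumps, none at an atom of the law of $W$.

Fix $\eps>0$. Choose $\delta>0$ such that $W$ is within $\delta$ of a jump of $q$ with probability less than $\eps$, and an integer $M$ with $\mu(W>M\delta)<\eps$. Take a Rokhlin tower in $\Omega$ with base $F$, height $L>M/\eps$ and probability greater than $1-\eps$.

\emph{Bundles.} For $\omega\in F$ we follow a family of closed intervals, starting from $[(i-1)\delta,i\delta]$, $1\le i\le M$. At each time $j\in[0,L)$ we proceed as follows.
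\begin{itemize}
\item If $\theta^j\omega\in U$, remove all the intervals containing $D_j$. Declare the others served or lost according as they lie to the left or to the right of $D_j$. Create $[D_j-\delta,D_j]$, declared served, and $[D_j,D_j+\delta]$, declared lost.
\item If $\theta^j\omega\notin U$, declare all the intervals served if $Y^+_j\le D_j$, and lost otherwise.
\end{itemize}
Then replace each served interval by its image under $w\mapsto[w+\sigma_j-\xi_j]^+$, and each lost one by its image under $w\mapsto[w-\xi_j]^+$. Lengths never exceed $\delta$. A \emph{bundle} is an interval followed over its life span $[s,t)$, from its creation to its removal or to time $L$.

Let $\pi x=\omega\in F$ and $W(x)\le M\delta$. Assign $x$ to the first initial bundle containing $W(x)$. When its bundle is removed at time $j$, assign $x$ to the new served bundle if $W(T^jx)\le D_j$, and to the new lost bundle otherwise. By induction, $W(T^jx)$ lies in the interval of the current bundle of $x$, and customer $j$ has the fate declared for that bundle. At a removal this holds because $|W(T^jx)-D_j|\le\delta$. Outside $U$ it follows from (\ref{eq:sand}).

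\emph{The castle.} Number the bundles in order of creation. Cut $F$ into finitely many sets $G$ on which the following are constant: the life spans, the values $e(\theta^j\omega)$ for $j\in[0,L)$, and the value of $q$ at the left endpoint of each bundle at each time. For each $G$ and each bundle of span $[s,t)\neq\emptyset$, take the tower of height $t-s$ and base
\[
T^s\{x:\ \pi x\in G,\ x\text{ is assigned to this bundle}\}.
\]
Its shadow lies in $\theta^sG$. These towers form a castle that $3\eps$-codes $f$, of cost at most
\[
\int_F\Big(M+2\sum_{j=0}^{L-1}\ind_U\circ\theta^j\Big)\,d\PP\le\frac ML+2\PP[U]\le\eps+2\Delta .
\]
Let $\eps$ tend to $0$.
\end{proof}

\section{Sufficient condition}\label{sec:suf}

\begin{theorem}\label{thm:suf}
Let $X$ be an ergodic extension with $r(X|\Omega)=0$, and let $\eps>0$. There is a r.v.\ $\sigma:\Omega\to[1,4]$ with $\PP[\sigma\ne1]<\eps$ such that the queue with service time $\sigma$ and $\xi=D=1$ has exactly one weak solution, and the enlargement of this solution is isomorphic to $X$.
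\end{theorem}

In \ref{sub:prog} we show that the service times can make the queue execute a sparse stream of elementary instructions. In \ref{sub:hier} we describe $X$ by nested orbit segments that are created at a small rate. In \ref{sub:store} we give instructions that keep, in the binary digits of the workload, the list of the segments still to be followed.

\subsection{Programming the queue}\label{sub:prog}

Let $J=(0,1]$. A \emph{move} is a map of $J$ into itself that translates an interval $(a,b]\subset J$ onto an interval $(a',a'+b-a]\subset J$ and fixes all other points. It need not be injective. A \emph{program} assigns measurably to each $\omega$ a list of $\nu(\omega)<\infty$ moves, whose composition is denoted $\psi_\omega$. A solution of the program on an extension is a $J$-valued r.v.\ $Z$ with $Z\circ T=\psi(Z)$.

\begin{lemma}\label{lem:prog}
Given a program with $0<\EE\nu<1/8$, there is a queue on $\Omega$ with $\xi=D=1$, $1\le\sigma\le4$ and $\PP[\sigma\ne1]\le5\EE\nu$ that has the following property. On every extension, the solutions $Z$ of the program are in bijection with the solutions $W$ of (\ref{eq:stat}). Each of the two trajectories is a fixed measurable function of the other one and of $\omega$.
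\end{lemma}

\begin{proof}
Encode a move by the word of eight service times
\[
2-b,\quad2+b-a,\quad3+b,\quad1+a,\quad1+a',\quad1,\quad1,\quad1,
\]
all in $[1,4]$. When $\xi=D=1$ and $W_0=z\in J$, the next workloads are
\[
\begin{array}{c|ccccc}
&W_1&W_2&W_3&W_4&W_5\\\hline
z\le a&z+1-b&z+2-a&z+1-a&z+1&z\\
a<z\le b&z+1-b&z+2-a&z+1-a&z-a&z-a+a'\\
z>b&z+1-b&z-b&z+2&z+1&z
\end{array}
\]
A service time $1$ fixes $J$ pointwise, so the word acts on $J$ as the move.

At each time $n$, append to a FIFO buffer the words of the moves issued at $n$. Then remove one number from the buffer and call it $\sigma_n$; if there is none, put $\sigma_n=1$. The buffer length obeys $Q_{n+1}=[Q_n+8\nu_n-1]^+$. By Loynes's theorem \cite{Loy}, it has a stationary version on $\Omega$ with $\PP[Q=0]>0$. This defines $\sigma$, and $\PP[\sigma\ne1]\le5\EE\nu$ by the ergodic theorem. If $n<n'$ and $Q_n=Q_{n'}=0$, then
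\begin{equation}\label{eq:same}
\varphi_{n'-1}\circ\dots\circ\varphi_n=\psi_{n'-1}\circ\dots\circ\psi_n\quad\text{on }J.
\end{equation}

Let $W$ solve (\ref{eq:stat}). We have $W\le Y^+\le4$. Also $W>0$, because the workload is positive after any $\sigma_n>1$ and then stays positive. Three consecutive service times $1$ map $(0,4]$ into $J$, and they precede every time at which $Q_n=0$. Hence $W\in J$ on $\{Q=0\}$. The bijection is obtained by setting $Z=W$ on $\{Q=0\}$ and filling in the other times by the appropriate recursion. This is consistent by (\ref{eq:same}).
\end{proof}

For any queue with $\xi=D=1$ and $1\le\sigma\le4$, the event $Y^+>1$ requires $\sigma_{-j}>j$ for some $j\in\{1,2,3\}$. Therefore
\begin{equation}\label{eq:gap}
\Delta\le\PP[Y^+>D]\le3\,\PP[\sigma\ne1].
\end{equation}

\subsection{A hierarchy of threads}\label{sub:hier}

All the objects below depend measurably on $\omega$, and replacing $\omega$ by $\theta\omega$ translates them by $-1$ in time. A \emph{hierarchy} consists of the following data.
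\begin{itemize}
\item Sets $F_0\supset F_1\supset\cdots$ of positive probability, each with bounded return time, with $\PP[F_k]\to0$. A time $n$ is a \emph{$k$-marker} if $\theta^n\omega\in F_k$. A \emph{$k$-block} is an interval $[s,t)$ between consecutive $k$-markers.
\item For each $k\ge0$ and each time $s$, a numbered list of $m_k(\theta^s\omega)$ objects, the \emph{$k$-threads born at $s$}, where $m_k$ is bounded. Each has a \emph{span} $[s,t)$. There is one $0$-thread per $0$-block, with that block as its span. For $k\ge1$, the span of a $k$-thread is a union of $(k-1)$-blocks inside one $k$-block.
\item For each $k$-thread with $k\ge1$, a set of \emph{children}: these are $(k-1)$-threads whose spans tile its span. Distinct threads may share their span or their children.
\item For each $k\ge1$ and each $(k-1)$-block, a \emph{default} $k$-thread whose span is that block.
\end{itemize}
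A \emph{$k$-path} is a set of $k$-threads whose spans tile $\Z$. A \emph{history} is a sequence $\gamma=(\gamma_k)_{k\ge0}$ of $k$-paths such that $\gamma_k$ is the set of children of $\gamma_{k+1}$. A \emph{stationary} path or history on an extension assigns measurably to each $x$ a path or history for $\pi x$, compatibly with the shift. For a stationary $k$-path $\beta$, let $c(\beta)$ be the birth time and number of its thread whose span contains $0$. This is a finite-valued r.v.

\begin{proposition}\label{prop:hier}
Let $X$ be ergodic with $r(X|\Omega)=0$, and let $0<\eta<1$. There are a hierarchy with $\sum_k\EE m_k<\eta$ and a stationary history $\gamma$ on $X$ such that:

\emph{(a)} $\pi$ and $\gamma$ generate the $\sigma$-field of $X$;

\emph{(b)} for each $j$, the law of $(\pi,c(\gamma'_j))$ is the same for all stationary histories $\gamma'$ on all extensions.
\end{proposition}

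\begin{proof}
Put $\eps_k=2^{-k}\eta/10$. Let $(A_i)_{i\ge0}$ be a countable algebra generating $\mathcal F$. Let $(f_k)_{k\ge1}$ list the indicators of a countable generating family of subsets of $X$, each infinitely often.

At stage $k$ we construct $F_k$ with $\PP[F_k]\le\eps_k$, the $k$-threads, and a stationary $k$-path $\beta_k$ on $X$. We also specify, for each $k$-block, a non-empty set of \emph{admissible} tilings by $k$-threads, in such a way that
\begin{equation}\label{eq:adm}
\mu(\beta_k\text{ tiles the $k$-block containing $0$ admissibly})\ge1-\eps_k .
\end{equation}
At stage $0$ we only have to choose $F_0$. There is a single $0$-path, and its tilings are declared admissible. Let now $k\ge1$.

\emph{Provisional threads.} Let $H$ bound the lengths of the $(k-1)$-blocks. If $\pi x\in F_{k-1}$, let $f(x)$ record the tiling by $\beta_{k-1}(x)$ of the $(k-1)$-block $[0,t)$, together with the word $(f_k(T^jx))_{0\le j<t}$. Give $f$ a dummy value elsewhere. Since $f$ is finite-valued and the rank is zero, some castle of cost less than $\eps_k$ $(\eps_k/H)$-codes $f$.

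For each tower $(B,h)$ and each time $n$ with $\theta^n\omega\in\hat B$, create a provisional thread whose span is the union of the $(k-1)$-blocks starting in $[n,n+h)$, if there are any. For the block starting at $s$, read the symbol of the level $T^{s-n}B$. If this symbol, translated by $s$, describes an admissible tiling of the block, use that tiling for the children, and attach the word of the symbol to this part of the thread. Otherwise use the first admissible tiling in some fixed order, and attach the zero word. Create also a default thread for every $(k-1)$-block, again with the first admissible tiling and the zero word.

The mean number of provisional threads born per unit time is at most the cost plus $\PP[F_{k-1}]$, hence at most $\eps_k+\eps_{k-1}=3\eps_k$. The number of them whose span contains a given time is bounded by a constant $K\ge1$.

For $x\in X$, select the thread of $(B,h)$ and $n$ whenever $T^nx\in B$. The selected spans are disjoint, because the levels of the castle are. Complete them by default threads to a path $\beta^*(x)$. Let $s\in(-H,0]$ be the start of the $(k-1)$-block containing $0$. Suppose that $T^sx$ is correctly coded and that $\beta_{k-1}(x)$ tiles this block admissibly. Then
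\begin{equation}\label{eq:agree}
\begin{gathered}
\text{the children of $\beta^*(x)$ coincide with $\beta_{k-1}(x)$ on this block,}\\
\text{and the letter that $\beta^*(x)$ attaches to time $0$ is $f_k(x)$.}
\end{gathered}
\end{equation}
So (\ref{eq:agree}) fails with probability at most $\eps_k+\eps_{k-1}=3\eps_k$.

\emph{Markers.} A \emph{test of order $k$} is the indicator $u$ of an event $\{\omega\in A_i,\ c_j=v\}$ with $i,j<k$. Here $c_j$ stands for the birth time and number of the current $j$-thread, and $v$ is one of its possible values. There are finitely many such tests. A tiling of an interval by threads of level $k$ gives each test a value $u_n$ at each time $n$ of the interval: use the descendants of the tiling, and move the origin to $n$. Let $\bar u$ be the mean of $u_0$ for $\beta^*$.

Apply Birkhoff's theorem to the ergodic maps $T$ and $T^{-1}$. It gives an $N$ such that, with probability at least $1-\eps_k$, the following holds for $\beta^*$: for every test of order $k$, the average of $u_n$ over any interval of length at least $N$ containing $0$ is within $\eps_k$ of $\bar u$. Choose $F_k\subset F_{k-1}$ with return time bounded and at least $\max(N,K/\eps_k)$.

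Cut the provisional threads at the $k$-markers. The pieces, with the children and letters that they inherit, are the $k$-threads. Default threads are not cut. The path $\beta^*$ becomes a $k$-path $\beta_k$ with the same children, and
\[
\EE m_k\le3\eps_k+K\,\PP[F_k]\le4\eps_k .
\]
Call a tiling of a $k$-block \emph{typical} if the block average of each test $u$ of order $k$ is within $\eps_k$ of $\bar u$. The admissible tilings are the typical ones if the block has any, and all tilings otherwise. There is at least one, since the default threads tile the block. By the choice of $N$, (\ref{eq:adm}) holds, and
\begin{equation}\label{eq:typ}
\PP[\text{the $k$-block containing $0$ has a typical tiling}]\ge1-\eps_k .
\end{equation}
This ends the induction, and $\sum_k\EE m_k\le8\eps_0<\eta$.

\emph{Proof of (a).} For stationary paths of the same level, put $d(\beta,\beta')=\mu(c(\beta)\ne c(\beta'))$. Passing to children does not increase $d$. By (\ref{eq:agree}), the children of $\beta_k$ are within $3\eps_k$ of $\beta_{k-1}$. Fix a level $j$ and a time $n$. By the Borel--Cantelli lemma, the level $j$ descendant of $\beta_k$ whose span contains $n$ is a.s.\ the same for all large $k$. These limits form a stationary history $\gamma$, with
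\[
d(\gamma_k,\beta_k)\le\sum_{l>k}3\eps_l=3\eps_k.
\]
By (\ref{eq:agree}) again, $f_k$ equals a function of $(\pi,c(\gamma_k))$ outside a set of measure $6\eps_k$. Each generating indicator occurs infinitely often among the $f_k$, so (a) follows.

\emph{Proof of (b).} Let $\gamma'$ be a stationary history on any extension. The path $\gamma'_k$ consists of children of $(k+1)$-threads, so it tiles every $k$-block admissibly. By (\ref{eq:typ}), its tiling of the block containing $0$ is typical with probability at least $1-\eps_k$. By stationarity, the mean of $u_0$ equals the mean of the average of $u_n$ over this block. It is thus within $2\eps_k$ of $\bar u$ for every test $u$ of order $k$. So the means of a given test under two stationary histories differ by at most $4\eps_k$ for all large $k$, and are equal. These means determine the law of $(\pi,c(\gamma'_j))$.
\end{proof}

\subsection{Storing the hierarchy in the workload}\label{sub:store}

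Fix the hierarchy of Proposition \ref{prop:hier}. Split $\N^*=\{1,2,\dots\}$ into consecutive finite intervals $R_0<R_1<\cdots$, where $|R_k|$ exceeds the largest possible number of $k$-threads born in a $(k+1)$-block. Write $R_{\le k}$ and $R_{<k}$ for the corresponding unions. Within each $(k+1)$-block, give the $k$-threads $\tau$ distinct \emph{positions} $p(\tau)\in R_k$, in order of birth, leaving the last element of $R_k$ unused.

The formula $z=1-\sum_{p\in S}2^{-p}$ identifies $J$ with the family of sets $S\subset\N^*$ having infinite complement. For $A,A'\subset\{1,\dots,l\}$, the instruction ``if $S\cap\{1,\dots,l\}=A$, replace this part of $S$ by $A'$'' translates one dyadic interval onto another, so it is a move. We use three kinds of instruction, and say that an instruction \emph{acts} when its condition is met.
\begin{itemize}
\item \emph{Launch of a thread $\tau$}: if $\min S=p(\tau)$, replace $p(\tau)$ by the positions of the children of $\tau$ (by nothing, for a $0$-thread).
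\item \emph{Default of level $k\ge1$}: if $S\cap R_{\le k}=\emptyset$, insert the position of the default $k$-thread born at the present time.
\item \emph{Erasure of $p$}: if $\min S=p$, remove $p$.
\end{itemize}
The successive erasures of $1,2,\dots,\max R_k$ empty $S\cap R_{\le k}$; we call them a \emph{$k$-cleaning}. For $k\ge1$, choose $G_k\subset F_{k+1}$ with $0<\PP[G_k]\le2^{-k}\eta/\max R_k$.

The program at time $n$ is as follows. First perform a $k$-cleaning for every $k$ with $\theta^n\omega\in G_k$. Then go through the levels $k$ at which threads are born at $n$, in \emph{decreasing} order. At each of them issue the default of level $k$ (if $k\ge1$), and then the launches of all the $k$-threads born at $n$. We have
\begin{equation}\label{eq:rate}
0<\EE\nu\le2\sum_{k\ge0}\EE m_k+\sum_{k\ge1}\PP[G_k]\max R_k<3\eta .
\end{equation}
An \emph{orbit} is a sequence $(S_n)_{n\in\Z}$ with $S_{n+1}=\psi_n(S_n)$. Thus $S_n$ is the state before the instructions of time $n$.

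\begin{lemma}\label{lem:exec}
Suppose that, along an orbit, the launch of a $k$-thread $\tau$ of span $[s,t)$ acts. From then until the end of time $t-1$, the instructions that act are exactly the launches of the descendants of $\tau$, and $S_t\cap R_{<k}=\emptyset$. If $k\ge1$ and $s<n\le t$, then $S_n\cap R_{k-1}$ is the set of positions of the children of $\tau$ born at or after $n$.
\end{lemma}

\begin{proof}
We use induction on $k$. If $k=0$, the launch of $\tau$ is the last instruction of time $s$, and none is issued at the times in $(s,t)$.

Let $k\ge1$, and let $\tau_1,\dots,\tau_l$ be the children of $\tau$, born at $s=s_1<\dots<s_l$. They lie in one $k$-block, so $p(\tau_1)<\dots<p(\tau_l)$. We claim that
\begin{equation}\label{eq:stack}
S\cap R_{<k}=\{p(\tau_i),\dots,p(\tau_l)\}
\end{equation}
holds just after the launch of $\tau$ for $i=1$, and at the beginning of time $s_i$ for $i>1$. This is clear for $i=1$. Assume it for $i$, and consider the instructions still to be issued at time $s_i$ before the launch of $\tau_i$.

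Cleanings are among them only if $i>1$. Then $s_i$ is not a $k$-marker, so they are $j$-cleanings with $j\le k-2$, and they find nothing to erase. The defaults have level at least $k-1$ and are blocked by $p(\tau_i)$. The launches concern positions other than $\min S=p(\tau_i)$. So none of these instructions acts, and the launch of $\tau_i$ does.

By the induction hypothesis, the instructions that act during the rest of the span of $\tau_i$ are the launches of its descendants. They modify only $S\cap R_{<k-1}$, and leave it empty at the end. This gives (\ref{eq:stack}) for $i+1$, or $S_t\cap R_{<k}=\emptyset$ if $i=l$. All the assertions follow.
\end{proof}

The \emph{agenda} of a history $\gamma$ is the sequence $(S_n)$ defined as follows. For each $k\ge0$, take the thread of $\gamma_{k+1}$ whose span contains $n-1$; then $S_n\cap R_k$ is the set of positions of its children born at or after $n$. The complement of $S_n$ is infinite, because of the unused positions.

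\begin{lemma}\label{lem:bij}
For a.e.\ $\omega$, the agenda defines a bijection from histories to orbits. The history is recovered as the set of threads whose launch acts.
\end{lemma}

\begin{proof}
\emph{An agenda is an orbit.} Fix $\gamma$ and $n$. Let $k$ be the lowest level at which no thread of $\gamma$ is born at $n$. It exists since $n$ is a marker of finitely many levels. No thread of $\gamma$ of higher level is born at $n$ either. If $k=0$, no instruction is issued and $S_{n+1}=S_n$.

If $k\ge1$, let $\tau\in\gamma_{k-1}$ be born at $n$. Then $S_n\cap R_{<k-1}=\emptyset$ and $\min S_n=p(\tau)$. Moreover $n$ is not a $k$-marker. As in the proof of Lemma \ref{lem:exec}, the instructions acting at time $n$ are the launches of $\tau$, of its first child, of the first child of that child, and so on. These are the threads of $\gamma$ born at $n$, and their launches turn $S_n$ into $S_{n+1}$.

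\emph{An orbit is an agenda.} Let $\gamma_k$ be the set of $k$-threads whose launch acts, and fix $k\ge1$. Call $n$ \emph{free} if it is a $(k-1)$-marker and $S\cap R_{\le k}=\emptyset$ after the cleanings of time $n$. The visits to $G_k$ are free, so there are free times arbitrarily far in the past.

Let $n$ be free. The instructions of level at least $k+2$ and the default of level $k+1$ do not touch $R_{\le k}$. Hence either the launch of a $(k+1)$-thread acts at $n$, or else the default of level $k$ acts and the default $k$-thread is launched. Let $[n,t)$ be the span of the thread in question. In both cases Lemma \ref{lem:exec} shows that the threads of $\gamma_k$ born in $[n,t)$ tile this interval, and that $t$ is free. Thus $\gamma_k$ is a path. Applying Lemma \ref{lem:exec} to its threads, for every $k\ge1$, shows that $\gamma$ is a history and that the orbit is its agenda.
\end{proof}

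\begin{proof}[Proof of Theorem \ref{thm:suf}]
Take $\eta=\min(\eps,1)/40$. By (\ref{eq:rate}), Lemma \ref{lem:prog} applies to the program above and gives a queue with $\PP[\sigma\ne1]<\eps$.

\emph{Existence.} By Lemma \ref{lem:bij}, the agenda of the history $\gamma$ of Proposition \ref{prop:hier} gives a solution $Z$ of the program on $X$, whose trajectory determines $\gamma$ once $\omega$ is known. By Proposition \ref{prop:hier}(a) and Lemma \ref{lem:prog}, the trajectory of the corresponding workload, together with $\pi$, generates the $\sigma$-field of $X$.

\emph{Uniqueness.} Let $W'$ solve (\ref{eq:stat}) on any extension. The corresponding solution $Z'$ of the program is given by the agenda $(S'_n)$ of a stationary history $\gamma'$. The set $S'_0\cap R_{<k}$ is a function of $\omega$ and of the thread of $\gamma'_k$ whose span contains $-1$. By Proposition \ref{prop:hier}(b), its joint law with $\omega$ does not depend on $\gamma'$. As $k$ is arbitrary, the law of $(\pi,Z')$ is determined. Hence so are the joint law of $\pi$ and the trajectory of $Z'$, and the law of $(\pi,W')$.
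\end{proof}

\section{Some applications}\label{sec:app}

\begin{theorem}\label{thm:char}
For an ergodic extension $X$ of $\Omega$, the following are equivalent.

\emph{(i)} $r(X|\Omega)=0$.

\emph{(ii)} For every $\eps>0$, $X$ is isomorphic to the enlargement of the unique weak solution of a queue on $\Omega$ with $\xi=D=1$, $1\le\sigma\le4$ and $\PP[\sigma\ne1]<\eps$.

\emph{(iii)} For every $\eps>0$, $X$ is isomorphic to the enlargement of some weak solution of some queue on $\Omega$ with $\Delta<\eps$.
\end{theorem}

\begin{proof}
Use in turn Theorem \ref{thm:suf}, inequality (\ref{eq:gap}) and Theorem \ref{thm:nec}.
\end{proof}

\subsection{Extensions that occur}

\begin{proposition}\label{prop:ex}
Theorem \ref{thm:suf} applies to the following extensions.

\emph{(i)} Every ergodic skew product $T(\omega,y)=(\theta\omega,g_\omega y)$, where the $g_\omega$ are isometries of a compact metric space. This covers all ergodic finite extensions and all ergodic extensions by compact metrizable groups.

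\emph{(ii)} The product $\theta\times V$, for $V$ in a residual set of Lebesgue measure-preserving automorphisms of $[0,1]$ (weak topology), all of them weakly mixing.
\end{proposition}

\begin{proof}
\emph{(i)} Follow the proof of Theorem \ref{thm:nec} with $y$ in place of $W$. Let $q$ label a finite partition into sets whose boundaries are null for the law of $y$. The initial bundles are $M$ sets of diameter at most $\delta$ covering the space, each with a marked point that replaces the left endpoint. They are transported by the isometries and never removed. The cost is at most $M/L$, which is arbitrarily small.

\emph{(ii)} A generic $V$ is weakly mixing \cite{Hal}, so that $\theta\times V$ is ergodic. A generic $V$ also has a cyclic approximation with speed $o(1/l)$ \cite{KS}. This means that, along a sequence $l\to\infty$, there are partitions $(C_i)_{i\in\Z/l\Z}$ converging to the partition into points, with $\sum_i\mathrm{Leb}(VC_i\,\triangle\,C_{i+1})=o(1/l)$.

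Any finite-valued $f$ is close to a function of $(e(\omega),i)$, where $e$ is finite-valued, $y\in C_i$, and $l$ is any large term of the sequence. Fix an integer $K$. Take a Rokhlin tower of height $Kl$ and base $F$ that nearly fills $\Omega$, and cut $F$ into sets $G$ according to the values of $e$ along the tower. Use the towers $(G\times C_i,Kl)$, predicting the index $i+j$ on level $j$. The probability of a wrong prediction is at most $Kl\cdot o(1/l)$, which tends to $0$. The cost is at most $l\,\PP[F]\le1/K$. Hence the rank is zero.
\end{proof}

\subsection{An extension that never occurs}

One compact extension is always possible when it is ergodic, but two successive circle extensions can already be too much.

\begin{proposition}
Let $V(u,v)=(u+\alpha,v+u)$ on the torus $\TT^2$ with Lebesgue measure. The product $\theta\times V$ has infinite relative rank. It is therefore not the enlargement of any weak solution of any queue on $\Omega$.
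\end{proposition}

\begin{proof}
Let $f$ be the cell of $(u,v)$ in a square grid of mesh $\delta\le1/12$, and let $\rho=1/4$. Two points $(u,v)$, $(u',v')$ of the set in (\ref{eq:ball}) share a cell at no fewer than $h/2$ times. So $w=u-u'$ has a representative with $|w|\le\delta$, and $v-v'+jw$ is within $\delta$ of an integer for at least $h/2$ indices $j\in[0,h)$.

If $w\ne0$, at most $h|w|+2$ integers are involved, each for at most $2\delta/|w|+1\le3\delta/|w|$ indices. Hence $h/2\le3\delta h+6\delta/|w|$, which gives $|w|\le24\delta/h$. So (\ref{eq:ball}) holds with $C=48\delta$. Apply Lemma \ref{lem:low}, let $\delta\to0$, and use Theorem \ref{thm:nec}.
\end{proof}

\subsection{Sharpness of the necessary condition}

\begin{proposition}\label{prop:sharp}
There is a constant $c>0$ with the following property. For every $\eps>0$ there are a space $\Omega$, a queue on it with $0<\Delta<\eps$, and a weak solution whose enlargement has relative rank at least $c\Delta$.
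\end{proposition}

\begin{proof}
We use a skew product of Veech \cite{Vee}. On $\TT\times\{\pm1\}$ let $V(u,s)=(u+\alpha,s\chi(u))$, where $\alpha=\sqrt2-1$, and $\chi$ equals $-1$ on $(0,1/2]$ and $1$ on $(1/2,1]$. Laying the two circles side by side and rescaling turns $V$ into an exchange of six subintervals of $(0,1/2]$. Seven moves perform it: send each interval to its image translated by $1/2$, then send $(1/2,1]$ onto $(0,1/2]$.

Let $N>56$, and let $\Omega$ be the product of a Bernoulli shift with a cycle of length $N$. Issue these seven moves once per cycle. Let $X=\Omega\times(0,1/2]$, with normalized Lebesgue measure in the fibre and $T(\omega,z)=(\theta\omega,\psi_\omega z)$. By Lemma \ref{lem:prog} and (\ref{eq:gap}), $X$ is the enlargement of a weak solution of a queue with $\Delta\le105/N$.

Let $f$ record the sign $s$ and the quarter of the circle containing $u$. Consider two points above the same $\omega$ with $u'=u+d$, $0<d\le1/4$. The product of their signs changes exactly when $V$ is applied while $2u$ lies in the arc $(-2d,0]$ modulo $1$. As $2\alpha$ is badly approximable, there are absolute constants $0<c_1\le c_2$ such that successive visits of the rotation by $2\alpha$ to this arc are between $c_1/d$ and $c_2/d$ apart. So the signs agree and disagree on alternating time intervals, of lengths between $Nc_1/d$ and $Nc_2/d$. If $h\ge6Nc_2/d$, they disagree during at least a fraction $c_1/(6c_2)$ of $[0,h)$.

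Take $0<\rho<c_1/(12c_2)$. Two points of the set in (\ref{eq:ball}) have different values of $f$ at no more than $2\rho h<h$ times. Their first coordinates are therefore at distance $d\le1/4$, and the previous paragraph gives $d<6Nc_2/h$. Thus (\ref{eq:ball}) holds with $C=12Nc_2$, and
\[
r(X|\Omega)\ge\frac1{12c_2N}\ge\frac{\Delta}{1260\,c_2}.
\]
Finally $\Delta>0$ by Theorem \ref{thm:nec}, and $\Delta<\eps$ for large $N$.
\end{proof}

We do not know whether the constant $2$ in Theorem \ref{thm:nec} is optimal, nor whether every ergodic extension of small positive rank is the enlargement of a weak solution.

\end{document}
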